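\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\Fix}{\mathcal{F}}
\DeclareMathOperator{\AC}{\mathcal{A}}
\DeclareMathOperator{\Diam}{diam}
\newcommand{\CAT}{\textup{CAT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\title[Convergence or escape for vicinal mappings]
{Convergence or escape of the iterates of vicinal mappings
in admissible complete CAT(1) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
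\begin{document}
\begin{abstract}
We prove a dichotomy for a vicinal mapping $T$ of an admissible complete
$\CAT(1)$ space into itself: either every orbit is $\Delta$-convergent to a
fixed point, or $d(T^nx,y)\to\pi/2$ for all $x$ and $y$. Both cases occur.
Neither firm vicinality nor a bound on the steps of an orbit is assumed, and
the dichotomy extends to general weights subject to a condition at points of
small displacement. We also show that the steps of every orbit of a vicinal
mapping in such a space are $O(n^{-1/4})$, with an asymptotic constant that is
attained for every diameter less than $\pi/2$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we determine the asymptotic behavior of the orbits of a vicinal
mapping in a complete $\CAT(1)$ space which is admissible, that is, in which
all distances are less than $\pi/2$. Either all orbits are $\Delta$-convergent
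to fixed points, or all orbits recede to distance $\pi/2$ from every point.
We then find the optimal rate at which the steps of an orbit tend to zero.

Vicinal mappings come from convex optimization. For a proper lower
semicontinuous convex function $f$ on an admissible complete $\CAT(1)$ space
$X$, Kimura and Kohsaka~\cite{KK16} studied the resolvent
\begin{align*}
 R_fx=\Argmin_{y\in X}\bigl\{f(y)+\tan d(y,x)\sin d(y,x)\bigr\}.
\end{align*}
Kohsaka~\cite{K17} turned an inequality satisfied by $R_f$ into a definition.
After a normalization, it reads as follows. A mapping $T$ of an admissible
space $X$ into itself is vicinal if
\begin{align}\label{eq:w-vicinal}
 \bigl(w(x)+w(y)\bigr)\cos d(Tx,Ty)
 \geq w(x)\cos d(Tx,y)+w(y)\cos d(x,Ty)
\end{align}
for all $x,y\in X$, where
\begin{align}\label{eq:weight}
 w(z)=\frac{C_z^2}{1+C_z^2}
 \quad\textrm{and}\quad C_z=\cos d(z,Tz).
\end{align}
It is firmly vicinal if~\eqref{eq:w-vicinal} holds with the smaller factor
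$w(x)C_y+w(y)C_x$ in place of $w(x)+w(y)$. The main results
of~\cite[Theorems~4.1 and~4.5]{K17}, for an admissible complete $\CAT(1)$
space, are the following.
\begin{enumerate}
 \item[(A)] A vicinal mapping $T$ has a fixed point if and only if some orbit
 $\{T^nx\}$ is spherically bounded and satisfies
 $\sup_n d(T^nx,T^{n-1}x)<\pi/2$.
 \item[(B)] If $T$ is firmly vicinal and has a fixed point, then every orbit
 is $\Delta$-convergent to a fixed point.
\end{enumerate}

Later, Kajimura and Kimura considered the case of a constant
weight~\cite{KaK19} and, more generally, mappings which are vicinal with a
function $\psi$~\cite{KaK21}; see also Sasaki~\cite[Chapter~4]{Sasaki}. In our
notation, this means that $w(z)=1/\psi(d(z,Tz))$, where $\psi$ is positive and
right continuous at $0$. As far as we know, the existence theorems for this
class keep hypotheses like those in~(A), and the convergence theorems either
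assume some form of firmness or use a modified iteration such as Mann's.

For a constant weight, there is a way to avoid firmness.
Suzuki~\cite[Lemma~11]{Suzuki} proved that a bounded nonnegative double
sequence $D$ with $D(n,n)=0$ and
\begin{align*}
 2D(m+1,n+1)\leq D(m+1,n)+D(m,n+1)
\end{align*}
satisfies $D(n,n+1)\to0$. With this lemma, Kohsaka~\cite[Theorem~4.8]{K18}
proved the $\Delta$-convergence of the iterates of a metrically nonspreading
mapping with a fixed point in an Hadamard space. The weights
in~\eqref{eq:w-vicinal}, however, vary along the orbit and are not assumed to
be bounded away from zero. Our main tool is a sharp quantitative version of
Suzuki's lemma for arbitrary positive weights.

We improve both (A) and (B). For a vicinal mapping $T$ of an admissible
complete $\CAT(1)$ space $X$ into itself, we show that the single condition
\begin{align}\label{eq:return}
 \liminf_{n\to\infty}d(T^nx,y)<\frac\pi2
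 \quad\textrm{for some }x,y\in X
\end{align}
implies that every orbit is $\Delta$-convergent to a fixed point. Thus the
bound on the steps in~(A) disappears, spherical boundedness is needed only
along a subsequence, and the firmness in~(B) is superfluous. The
condition~\eqref{eq:return} is clearly necessary, and it can fail even for a
firmly vicinal mapping. The same result holds if~\eqref{eq:weight} is replaced
by any positive function $w$ such that $d(z,Tz)/w(z)\to0$ as $d(z,Tz)\to0$.
For such weights, there is also a version for individual orbits which only
requires $\Diam(X)\leq\pi$ instead of admissibility.

We further prove that every orbit of a vicinal mapping of an admissible metric
space $X$, with or without fixed points, satisfies
\begin{align}\label{eq:rate}
 \limsup_{n\to\infty}\,(\pi n)^{1/4}d(T^nx,T^{n+1}x)
 \leq 2\sin\frac{\Diam(X)}{2}.
\end{align}
For every value of the diameter in $(0,\pi/2)$, equality occurs in a closed
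convex subset of a Hilbert sphere. The general strategy is that of Cominetti,
Soto, and Vaisman~\cite{CSV} and Bravo and Cominetti~\cite{BC} for the
Krasnosel'ski\u{\i}--Mann iteration. One solves a recursion for the distances
between iterates, realizes the solution by an orbit, and extends the mapping.

Section~\ref{sec:pre} contains notation and background. In
Section~\ref{sec:weighted}, we define weighted vicinal mappings and estimate
the steps of their orbits. In Section~\ref{sec:main}, we prove the dichotomy;
see Theorem~\ref{thm:main} and Corollary~\ref{cor:admissible}. We also give a
fixed point theorem for arbitrary positive weights in the presence of an
invariant ball; see Theorem~\ref{thm:ball}. Section~\ref{sec:rate} is devoted
to~\eqref{eq:rate} and its sharpness; see Theorems~\ref{thm:rate}
and~\ref{thm:sharp}. In Section~\ref{sec:kappa}, we treat other curvature
bounds.

\section{Preliminaries}\label{sec:pre}

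We write $\N$ for the set of positive integers. Metric spaces are nonempty,
and their metrics are denoted by $d$. The closed ball with center $p$ and
radius $r\geq0$ is $B_r[p]$, and the fixed point set of a mapping $T$ is
$\Fix(T)$. A metric space is called admissible if all distances in it are less
than $\pi/2$. We refer to~\cite{Bacak,BH} for $\CAT(\kappa)$ spaces.

The asymptotic center $\AC(\{x_n\})$ of a sequence in a metric space $X$ is
the set of minimizers of $y\mapsto\limsup_n d(x_n,y)$ on $X$. The sequence is
spherically bounded if this function takes a value less than $\pi/2$. It is
$\Delta$-convergent to $p$ if each of its subsequences has asymptotic center
$\{p\}$.

A Hilbert sphere is the unit sphere of a real Hilbert space with the metric
$d(u,v)=\arccos\ip uv$. It is a complete $\CAT(1)$ space. Suppose that $X$ is
a nonempty closed subset of a Hilbert sphere such that $\ip uv>0$ and
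$(su+tv)/\norm{su+tv}\in X$ for all $u,v\in X$ and $s,t>0$. Then $X$ is
geodesically convex, and hence it is an admissible complete $\CAT(1)$ space.

We use two known lemmas.

\begin{lemma}[{\cite[Proposition~4.1]{EF}}]\label{lem:center}
 In a complete $\CAT(1)$ space, the asymptotic center of a spherically bounded
 sequence consists of exactly one point.
\end{lemma}

\begin{lemma}[{\cite[Corollary~2.2]{KS}}]\label{lem:sine}
 Let $X$ be an admissible $\CAT(1)$ space and $\gamma\colon[0,l]\to X$ a unit
 speed geodesic. Then, for all $z\in X$ and $t\in[0,l]$,
 \begin{align*}
  \cos d(\gamma(t),z)\sin l
  \geq\cos d(\gamma(0),z)\sin(l-t)+\cos d(\gamma(l),z)\sin t.
 \end{align*}
\end{lemma}

The next lemma is a variant of~\cite[Theorem~4.1]{KK17} and is proved by the
same method. It is needed only for Theorem~\ref{thm:ball}.

\begin{lemma}\label{lem:max}
 Let $X$ be an admissible complete $\CAT(1)$ space. For $n\in\N$, let
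 $\nu_n\colon X\to[0,1]$ satisfy $\sum_{z\in X}\nu_n(z)=1$, and put
 \begin{align*}
  g(y)=\liminf_{n\to\infty}\sum_{z\in X}\nu_n(z)\cos d(y,z).
 \end{align*}
 If $g$ is not identically zero, then it has a unique maximizer $p$, and
 $g(y)\leq g(p)\cos d(p,y)$ for all $y\in X$.
\end{lemma}

\begin{proof}
 The function $g$ is $1$-Lipschitz with values in $[0,1]$. Put $G=\sup g>0$.
 Let $y_0,y_1\in X$ with $l=d(y_0,y_1)>0$. Averaging the inequality of
 Lemma~\ref{lem:sine} and taking the lower limit, we get
 \begin{align}\label{eq:g}
  G\sin l\geq g(y_0)\sin(l-t)+g(y_1)\sin t\qquad(0\leq t\leq l).
 \end{align}
 For $t=l/2$, this says that $2G\cos(l/2)\geq g(y_0)+g(y_1)$. Hence a
 maximizing sequence is Cauchy, and its limit $p$ satisfies $g(p)=G$. For
 $y\neq p$, take $y_0=p$ and $y_1=y$ in~\eqref{eq:g}. Then
 $g(y)\sin t\leq G(\sin l-\sin(l-t))$. Dividing by $t$ and letting
 $t\downarrow0$ gives $g(y)\leq G\cos l<G$.
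\end{proof}

\section{Weighted vicinal mappings and their orbits}\label{sec:weighted}

In this section, we introduce a class of mappings containing the vicinal ones
and estimate their orbits. No curvature assumption is involved.

A gauge for a metric space $X$ is a strictly increasing $C^1$ function $\eta$
with $\eta(0)=0$, defined on an interval $[0,a]$ or $[0,\infty)$ which
contains all distances in $X$. Let $T$ be a mapping of $X$ into itself and
$w$ a function of $X$ into $(0,\infty)$, which we call a weight. No continuity
of $T$ or $w$ is assumed. We say that
\begin{itemize}
 \item $T$ is $(\eta,w)$-vicinal if, for all $x,y\in X$,
 \begin{align}\label{eq:eta}
 \begin{split}
  &\bigl(w(x)+w(y)\bigr)\eta\bigl(d(Tx,Ty)\bigr)\\
  &\quad\leq w(x)\eta\bigl(d(Tx,y)\bigr)+w(y)\eta\bigl(d(x,Ty)\bigr);
 \end{split}
 \end{align}
 \item $T$ is $w$-vicinal if $\Diam(X)\leq\pi$ and~\eqref{eq:w-vicinal} holds
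 for all $x,y\in X$, which is the case $\eta(t)=1-\cos t$ on $[0,\pi]$;
 \item $w$ is tame for $T$ if for every $\varepsilon>0$ there is $\delta>0$
 such that $d(z,Tz)\leq\varepsilon w(z)$ whenever $d(z,Tz)<\delta$.
\end{itemize}
A weight of the form $w(z)=1/\psi(d(z,Tz))$ is tame as soon as $t\psi(t)\to0$
as $t\downarrow0$, and in particular if $\psi$ is right continuous at $0$. The
weight~\eqref{eq:weight} corresponds to $\psi(t)=1+1/\cos^2t$. Hence every
vicinal mapping of an admissible space is $w$-vicinal with a tame weight.

For a sequence $\{w_n\}_{n\geq0}$ of positive numbers, we put
\begin{align}\label{eq:I}
 I_n=\frac1\pi\int_{\R}\prod_{k=0}^{n}
 \left(1+\frac{w_k^2}{w_n^2}s^2\right)^{-1}ds
 \qquad(n\geq0).
\end{align}
The following is the weighted version of Suzuki's lemma. Part~(i) shows that
the bound in part~(ii) is attained for every sequence of weights.

\begin{lemma}\label{lem:kernel}
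 Let $\{w_n\}_{n\geq0}$ be a sequence of positive numbers.
 \begin{enumerate}
  \item[(i)] There are numbers $S(m,n)\in[0,1]$, $m\geq n\geq0$, such that
  \begin{align*}
   S(n,n)=0,\quad S(n+1,0)=1,\quad S(n+1,n)=I_n
  \end{align*}
  for all $n\geq0$ and, for all $m>n\geq0$,
  \begin{align}\label{eq:rec}
   (w_m+w_n)S(m+1,n+1)=w_mS(m+1,n)+w_nS(m,n+1).
  \end{align}
  \item[(ii)] Let $M\geq0$ and let $D(m,n)$, $m\geq n\geq0$, be real numbers
  such that $D(n,n)=0$ and $D(n,0)\leq M$ for all $n\geq0$ and
  \begin{align*}
   (w_m+w_n)D(m+1,n+1)\leq w_mD(m+1,n)+w_nD(m,n+1)
  \end{align*}
  for all $m>n\geq0$. Then $D(n+1,n)\leq MI_n$ for all $n\geq0$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Put $\varphi_0=1$ and $\varphi_n(\xi)=\prod_{k=0}^{n-1}(1-iw_k\xi)^{-1}$ for
 $n\in\N$, so that
 \begin{align}\label{eq:phi}
  \varphi_n(\xi)=(1-iw_n\xi)\varphi_{n+1}(\xi).
 \end{align}
 For $m\geq n\geq0$, define
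 \begin{align*}
  S(m,n)=\frac1\pi\int_{\R}
  \operatorname{Im}\Bigl(\varphi_m(\xi)\overline{\varphi_n(\xi)}\Bigr)
  \frac{d\xi}{\xi}.
 \end{align*}
 The integrand vanishes if $m=n$. If $m>n$, it is bounded near $0$ and is
 $O(\xi^{-2})$ at infinity, so the integral converges absolutely. For real
 $\xi$, it follows from~\eqref{eq:phi} that
 \begin{align*}
  w_m\varphi_{m+1}\overline{\varphi_n}+w_n\varphi_m\overline{\varphi_{n+1}}
  &=\bigl(w_m(1+iw_n\xi)+w_n(1-iw_m\xi)\bigr)
  \varphi_{m+1}\overline{\varphi_{n+1}}\\
  &=(w_m+w_n)\varphi_{m+1}\overline{\varphi_{n+1}},
 \end{align*}
 which gives~\eqref{eq:rec}. Likewise,
 $\varphi_{n+1}\overline{\varphi_n}=(1+iw_n\xi)\abs{\varphi_{n+1}}^2$, and the
 substitution $s=w_n\xi$ gives
 \begin{align*}
  S(n+1,n)=\frac{w_n}{\pi}\int_{\R}\abs{\varphi_{n+1}(\xi)}^2d\xi=I_n.
 \end{align*}
 In particular, $S(1,0)=I_0=1$. For $m\geq1$, the rational function
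 $\varphi_{m+1}$ has no pole in the closed upper half-plane and is
 $O(\abs{\xi}^{-2})$ at infinity. By~\eqref{eq:phi} and Cauchy's theorem,
 \begin{align*}
  S(m+1,0)-S(m,0)
  =\frac{w_m}{\pi}\operatorname{Re}\int_{\R}\varphi_{m+1}(\xi)\,d\xi=0.
 \end{align*}
 Thus $S(m,0)=1$ for all $m\geq1$.

 The inequalities $0\leq S(m,n)\leq1$ and $D(m,n)\leq MS(m,n)$ hold if $m=n$
 or $n=0$. By~\eqref{eq:rec} and the assumption on $D$, they extend to all
 $m\geq n\geq0$ by induction on $m+n$. This proves (i) and (ii).
\end{proof}

\begin{remark}
 Let two particles start at $m$ and $n$ and jump independently from $k+1$ to
 $k$ at rate $1/w_k$. Then $S(m,n)$ is the probability that the lower one
 reaches $0$ before they meet. The formula for $S$ is a Fourier form of the
 reflection principle of Karlin and McGregor~\cite{KM}. We do not use this
 interpretation.
\end{remark}

\begin{lemma}\label{lem:I}
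 Let $\{w_n\}_{n\geq0}$ be a sequence of positive numbers and put
 $\sigma_n=(w_0^2+\dots+w_n^2)^{1/2}$.
 \begin{enumerate}
  \item[(i)] We have $I_n\leq w_n/\sigma_n$ for all $n\geq0$.
  \item[(ii)] If $n\in\N$, $a>0$, and $w_k\geq aw_n$ for $0\leq k\leq n$, then
  $I_n\leq1/(a\sqrt{\pi n})$.
  \item[(iii)] If $\{w_n\}$ converges to a positive number, then
  $\sqrt{\pi n}\,I_n\to1$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 The integrand in~\eqref{eq:I} is at most $(1+\sigma_n^2s^2/w_n^2)^{-1}$,
 which gives~(i). In the situation of~(ii), Wallis' integral and inequality
 give
 \begin{align*}
  I_n\leq\frac1\pi\int_{\R}\frac{ds}{(1+a^2s^2)^{n+1}}
  =\frac{1}{a\,4^n}\binom{2n}{n}\leq\frac1{a\sqrt{\pi n}}.
 \end{align*}
 In the situation of~(iii), all ratios $w_k/w_n$ lie in $[a,1/a]$ for some
 $a>0$, and $\sigma_n^2/(nw_n^2)\to1$. Hence the integrand in
 \begin{align*}
  \sqrt n\,I_n=\frac1\pi\int_{\R}\prod_{k=0}^{n}
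  \left(1+\frac{w_k^2u^2}{nw_n^2}\right)^{-1}du
 \end{align*}
 converges pointwise to $e^{-u^2}$ and is at most $(1+a^2u^2)^{-1}$. By
 dominated convergence, $\sqrt n\,I_n\to1/\sqrt\pi$.
\end{proof}

We now apply these estimates to an orbit. Note that the weight need not be
bounded from above or away from zero.

\begin{lemma}\label{lem:orbit}
 Let $X$ be a metric space with a gauge $\eta$ and $T$ an $(\eta,w)$-vicinal
 mapping of $X$ into itself. Let $x\in X$ have a bounded orbit and put
 $x_n=T^nx$, $w_n=w(x_n)$, and $t_n=d(x_n,x_{n+1})$ for $n\geq0$.
 \begin{enumerate}
  \item[(i)] If $p\in\Fix(T)$, then $d(Tz,p)\leq d(z,p)$ for all $z\in X$.
  \item[(ii)] If $M\geq\sup_m\eta(d(x_m,x_0))$, then $\eta(t_n)\leq MI_n$ for
  all $n\geq0$.
  \item[(iii)] If $w$ is tame for $T$, then $t_n/w_n\to0$.
  \item[(iv)] If $w$ is tame for $T$ and a subsequence of $\{x_n\}$ has
  asymptotic center $\{p\}$, then $p\in\Fix(T)$.
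 \end{enumerate}
\end{lemma}

\begin{proof}
 For the pair $(z,p)$, the inequality~\eqref{eq:eta} reduces to
 $\eta(d(Tz,p))\leq\eta(d(z,p))$, which is~(i). For the pair $(x_m,x_n)$, it
 shows that $D(m,n)=\eta(d(x_m,x_n))$ satisfies the assumptions of
 Lemma~\ref{lem:kernel}(ii). This gives~(ii).

 To prove~(iii), fix $M>0$ as in~(ii). Suppose that there are $\varepsilon>0$
 and an infinite set $A\subset\N$ such that $t_n>\varepsilon w_n$ for all
 $n\in A$. By tameness, there is $\delta>0$ such that $t_n\geq\delta$ for all
 $n\in A$. By~(ii) and Lemma~\ref{lem:I}(i),
 \begin{align}\label{eq:growth}
  w_n\geq\frac{\eta(\delta)}{M}\sigma_n\qquad(n\in A).
 \end{align}
 Since $\sigma_n\geq w_0$, infinitely many $w_n$ exceed a fixed positive
 number. Hence $\sigma_n\to\infty$. Now~\eqref{eq:growth} shows that
 $w_n\to\infty$ along $A$. This is impossible, because $w_n<t_n/\varepsilon$
 on $A$ and $\{t_n\}$ is bounded.

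 To prove~(iv), let $\AC(\{x_{n_j}\})=\{p\}$. The numbers $d(x_n,p)$ and
 $d(x_n,Tp)$ lie in a compact interval on which $\eta$ has a Lipschitz
 constant $L$. Applying~\eqref{eq:eta} to $(x_n,p)$, we obtain
 \begin{align*}
  &\eta\bigl(d(x_{n+1},Tp)\bigr)-\eta\bigl(d(x_{n+1},p)\bigr)\\
  &\quad\leq\frac{w(p)}{w_n}
  \Bigl(\eta\bigl(d(x_n,Tp)\bigr)-\eta\bigl(d(x_{n+1},Tp)\bigr)\Bigr)
  \leq Lw(p)\frac{t_n}{w_n}.
 \end{align*}
 The last term tends to $0$ by~(iii). We take $n=n_j-1$. Since $\eta$ is
 continuous and strictly increasing, it follows that
 \begin{align*}
  \limsup_{j\to\infty}d(x_{n_j},Tp)\leq\limsup_{j\to\infty}d(x_{n_j},p).
 \end{align*}
 Thus $Tp\in\AC(\{x_{n_j}\})$, that is, $Tp=p$.
\end{proof}

\section{Existence of fixed points and convergence of iterates}
\label{sec:main}

We begin with the main theorem, which concerns a single orbit and does not
require admissibility.

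\begin{theorem}\label{thm:main}
 Let $X$ be a complete $\CAT(1)$ space with $\Diam(X)\leq\pi$ and $T$ a
 $w$-vicinal mapping of $X$ into itself, where $w$ is tame for $T$. For each
 $x\in X$, exactly one of the following holds.
 \begin{enumerate}
  \item[(i)] The sequence $\{T^nx\}$ is spherically bounded and
  $\Delta$-convergent to a fixed point of $T$;
  \item[(ii)] $\liminf_n d(T^nx,y)\geq\pi/2$ for every $y\in X$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 Spherical boundedness excludes~(ii). Suppose that (ii) fails and put
 $x_n=T^nx$. Then some subsequence $\{x_{n_j}\}$ is spherically bounded. By
 Lemma~\ref{lem:center}, its asymptotic center is a singleton $\{p\}$, and
 $\limsup_jd(x_{n_j},p)<\pi/2$. Lemma~\ref{lem:orbit}(iv) shows that
 $p\in\Fix(T)$.

 By Lemma~\ref{lem:orbit}(i), the limit $\ell(q)=\lim_nd(x_n,q)$ exists for
 every $q\in\Fix(T)$. We have $\ell(p)<\pi/2$, so the whole sequence $\{x_n\}$
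 is spherically bounded. Moreover, $\ell(p)\leq\ell(q)$ for every
 $q\in\Fix(T)$, because $p\in\AC(\{x_{n_j}\})$.

 Let $\{x_{m_j}\}$ be an arbitrary subsequence. By Lemmas~\ref{lem:center}
 and~\ref{lem:orbit}(iv), we have $\AC(\{x_{m_j}\})=\{q\}$ with $q\in\Fix(T)$.
 Since
 \begin{align*}
  \limsup_{j\to\infty}d(x_{m_j},p)=\ell(p)\leq\ell(q)
  =\limsup_{j\to\infty}d(x_{m_j},q),
 \end{align*}
 the point $p$ also belongs to $\AC(\{x_{m_j}\})$. Hence $q=p$, and (i) holds.
\end{proof}

In an admissible space, all orbits fall into the same case.

\begin{corollary}\label{cor:admissible}
 Let $X$ be an admissible complete $\CAT(1)$ space and $T$ a mapping of $X$
 into itself which is vicinal or, more generally, $w$-vicinal with a tame
 weight. Then the following are equivalent.
 \begin{enumerate}
  \item[(i)] $\Fix(T)$ is nonempty;
  \item[(ii)] $\liminf_nd(T^nx,y)<\pi/2$ for some $x,y\in X$;
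  \item[(iii)] every orbit of $T$ is $\Delta$-convergent to a fixed point of
  $T$.
 \end{enumerate}
 If these conditions fail, then $d(T^nx,y)\to\pi/2$ for all $x,y\in X$.
\end{corollary}

\begin{proof}
 If $p\in\Fix(T)$, then $d(T^nx,p)\leq d(x,p)<\pi/2$ for all $x$ and $n$. This
 gives~(ii), and it gives~(iii) by Theorem~\ref{thm:main}. The same theorem
 shows that (ii) implies~(i), and (iii) trivially implies~(i). The last
 assertion is the negation of~(ii), since all distances are less than $\pi/2$.
\end{proof}

\begin{remark}
 Corollary~\ref{cor:admissible} contains \cite[Theorems~4.1 and~4.5]{K17}. It
 also applies to every mapping of such a space which is vicinal with $\psi$,
 with no assumption on $\psi$ other than positivity and
 $\lim_{t\downarrow0}t\psi(t)=0$.
\end{remark}

The next example shows that condition~(ii) of Corollary~\ref{cor:admissible}
is not automatic.

\begin{example}\label{ex:escape}
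 There are an admissible complete $\CAT(1)$ space $X$ and a firmly vicinal
 mapping of $X$ into itself which has no fixed point.
\end{example}

\begin{proof}
 We work in the real Hilbert space $L^2(\R)$ and write $\tau_hx=x(\cdot-h)$.
 The set
 \begin{align*}
  P=\bigl\{x\in L^2(\R): 0\leq\tau_hx\leq e^{\abs h}x
  \textrm{ a.e., for every }h\in\R\bigr\}
 \end{align*}
 is a closed convex cone. It is invariant under translations and contains
 $s\mapsto e^{-\abs s}$. Let $X$ be the set of unit vectors in $P$. If
 $x,y\in X$ and $\ip xy=0$, then $\ip{\tau_hx}{y}=0$ for every $h$.
 Integrating over $h$ gives $(\int x)(\int y)=0$ by Tonelli's theorem, which
 is impossible. Hence $\ip xy>0$ for all $x,y\in X$, and $X$ is an admissible
 complete $\CAT(1)$ space for the spherical metric.

 For $x\in X$ and $\lambda\geq0$, put
 \begin{align*}
  J_\lambda x=\int_0^\infty e^{-t}\tau_{\lambda t}x\,dt\in P.
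 \end{align*}
 The Fourier transform of $J_\lambda x$ is $\hat x(\xi)/(1+i\lambda\xi)$.
 Therefore $\norm{J_\lambda x}$ is positive and continuous in $\lambda$. For
 $\lambda>0$, the function $u=J_\lambda x$ belongs to $H^1(\R)$ and satisfies
 $u+\lambda u'=x$. The expression
 $\lambda(\norm{J_\lambda x}+\norm{J_\lambda x}^{-1})$ vanishes at $\lambda=0$
 and is at least $2$ at $\lambda=1$. Choose $\lambda=\lambda(x)\in(0,1)$ at
 which it equals $1$, and define $Tx=u/\norm u\in X$ with $u=J_\lambda x$.

 Let $C_x$ and $w$ be as in~\eqref{eq:weight}. Since $\ip{u'}{u}=0$, we have
 $C_x=\ip{x}{Tx}=\norm u$. Hence $x=C_x(Tx+\lambda(Tx)')$ and
 \begin{align}\label{eq:derivative}
  \frac{x-C_xTx}{w(x)}=\lambda\left(C_x+\frac1{C_x}\right)(Tx)'=(Tx)'.
 \end{align}
 For $x,y\in X$, integration by parts gives $\ip{(Tx)'}{Ty}+\ip{(Ty)'}{Tx}=0$.
 By~\eqref{eq:derivative}, this is the identity
 \begin{align*}
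  \bigl(w(x)C_y+w(y)C_x\bigr)\ip{Tx}{Ty}=w(x)\ip{Tx}{y}+w(y)\ip{x}{Ty}.
 \end{align*}
 Thus $T$ is firmly vicinal. If $Tx=x$, then~\eqref{eq:derivative} gives
 $x'=0$, which is impossible for a unit vector of $L^2(\R)$.
\end{proof}

Tameness in Theorem~\ref{thm:main} cannot be replaced by the boundedness of
$d(z,Tz)/w(z)$, even on an interval.

\begin{example}\label{ex:tame}
 Let $X=[0,1]$, and put $Tx=x/2+1/4$ for $x<1/2$ and $Tx=1$ for $x\geq1/2$.
 Let $w(x)=\sin((Tx-x)/2)$ for $x<1$ and $w(1)=1$. Then $T$ is $w$-vicinal,
 $d(x,Tx)\leq\pi w(x)$ for all $x\in X$, and $\Fix(T)=\{1\}$, but the orbit of
 $0$ converges to $1/2$.
\end{example}

\begin{proof}
 Only $w$-vicinality needs an argument. With
 \begin{align*}
  h_x(z)=\frac{\cos(z-Tx)-\cos(z-x)}{w(x)},
 \end{align*}
 it means that $h_x(Ty)+h_y(Tx)\geq0$. We have $h_1=0$ and
 $h_x(z)=2\sin(z-(x+Tx)/2)$ for $x<1$. Since $h_x(1)\geq0$, the inequality
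 holds if $x=1$ or $y=1$. If $x,y<1$, then the numbers $Ty-(x+Tx)/2$ and
 $Tx-(y+Ty)/2$ lie in $[-1,1]$ and have a positive sum. Hence their sines have
 a positive sum.
\end{proof}

Although convergence to a fixed point may fail without tameness, the existence
of a fixed point can still be characterized, with an invariant ball in place
of an orbit. The proof combines the averaging argument
of~\cite[Theorem~4.1]{K17} with the maximality argument of Br\'ezis and
Browder~\cite{BB}.

\begin{theorem}\label{thm:ball}
 Let $X$ be an admissible complete $\CAT(1)$ space, $w$ an arbitrary function
 of $X$ into $(0,\infty)$, and $T$ a $w$-vicinal mapping of $X$ into itself.
 Then $T$ has a fixed point if and only if it maps some closed ball of radius
 less than $\pi/2$ into itself. In particular, $T$ has a fixed point if
 $\Diam(X)<\pi/2$.
\end{theorem}

\begin{proof}
 By Lemma~\ref{lem:orbit}(i), every closed ball centered at a fixed point is
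 invariant. Conversely, let $T(B)\subset B$, where $B=B_r[o]$ and $r<\pi/2$.
 For $\mu\colon B\to[0,\infty)$, put $\abs\mu=\sum_{z\in B}\mu(z)$. If
 $\abs\mu<\infty$, we call $x\in B$ a witness for $\mu$ if
 \begin{align}\label{eq:witness}
  \sum_{z\in B}\mu(z)\bigl(\cos d(z,y)-\cos d(z,Ty)\bigr)
  \leq w(y)\cos d(x,Ty)
 \end{align}
 for all $y\in X$. Let $\mathcal M$ be the set of all such $\mu$ which have a
 witness. It contains $0$ and has the following two properties.

 First, for each $\mu\in\mathcal M$ there is $\mu'\in\mathcal M$ with
 $\mu'\geq\mu$ and $\abs{\mu'}>\abs\mu$. Indeed, let $x$ be a witness for
 $\mu$. By~\eqref{eq:w-vicinal},
 \begin{align*}
  w(x)\bigl(\cos d(Tx,y)-\cos d(Tx,Ty)\bigr)
  \leq w(y)\bigl(\cos d(Tx,Ty)-\cos d(x,Ty)\bigr).
 \end{align*}
 Adding this to~\eqref{eq:witness}, we see that $Tx$ is a witness for
 $\mu'=\mu+w(x)\mathbf 1_{\{Tx\}}$.

 Second, if $\{\mu_n\}$ is a nondecreasing sequence in $\mathcal M$ with
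 $\sup_n\abs{\mu_n}<\infty$, then $\mu=\sup_n\mu_n$ belongs to $\mathcal M$.
 To see this, let $z_n$ be a witness for $\mu_n$ and put
 $g(y)=\liminf_n\cos d(z_n,y)$. Since $g(o)\geq\cos r>0$, Lemma~\ref{lem:max}
 gives $q\in X$ with $g(y)\leq\cos d(q,y)$ for all $y\in X$. Taking $y=o$
 shows that $q\in B$. As $\abs{\mu-\mu_n}\to0$, taking the lower limit
 in~\eqref{eq:witness} for $\mu_n$ and $z_n$ shows that $q$ is a witness for
 $\mu$.

 We claim that $\abs\mu$ is unbounded on $\mathcal M$. Otherwise, put
 $\mu_1=0$ and choose $\mu_{n+1}\in\mathcal M$ inductively such that
 $\mu_{n+1}\geq\mu_n$ and
 \begin{align*}
  \abs{\mu_{n+1}}\geq
  \sup\bigl\{\abs\nu:\nu\in\mathcal M,\ \nu\geq\mu_n\bigr\}-\frac1n.
 \end{align*}
 Then $\mu=\sup_n\mu_n\in\mathcal M$ by the second property. Every
 $\mu'\in\mathcal M$ with $\mu'\geq\mu$ satisfies
 $\abs{\mu'}\leq\abs{\mu_{n+1}}+1/n\leq\abs\mu+1/n$ for all $n$. This
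 contradicts the first property.

 We can thus take nonzero $\mu_n\in\mathcal M$ with $\abs{\mu_n}\to\infty$.
 Let $g$ now be the function of Lemma~\ref{lem:max} for
 $\nu_n=\mu_n/\abs{\mu_n}$, extended by zero outside $B$. Again
 $g(o)\geq\cos r$, so $g$ has a unique maximizer $p$.
 Dividing~\eqref{eq:witness} for $\mu_n$ and $y=p$ by $\abs{\mu_n}$ and
 letting $n\to\infty$, we get $g(p)\leq g(Tp)$. Therefore $Tp=p$.
\end{proof}

\begin{remark}
 For the weight~\eqref{eq:weight}, the last assertion of
 Theorem~\ref{thm:ball} is \cite[Corollary~4.3]{K17}.
\end{remark}

\section{The rate of asymptotic regularity}\label{sec:rate}

In this section, the weight is the original one, given by~\eqref{eq:weight}.
We write $\beta(s)=s^2/(1+s^2)$, so that $w(z)=\beta(C_z)$.

Asymptotic regularity was proved in~\cite[Lemma~3.2]{K17} for firmly vicinal
mappings with a fixed point. The following theorem removes both assumptions
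and gives a rate. Its first part shows directly that the bound on the steps
in~(A) always holds.

\begin{theorem}\label{thm:rate}
 Let $X$ be an admissible metric space with diameter $\rho$ and $T$ a vicinal
 mapping of $X$ into itself. Let $x\in X$, $t_n=d(T^nx,T^{n+1}x)$, and
 $c=\min\{\cos t_0,1/2\}$. Then
 \begin{enumerate}
  \item[(i)] $t_n\leq\max\{t_0,\pi/3\}$ for all $n\geq0$;
  \item[(ii)] $1-\cos t_n\leq(1-\cos\rho)/(c^2\sqrt{\pi n})$ for all $n\in\N$;
  \item[(iii)] $\limsup_n(\pi n)^{1/4}t_n\leq2\sin(\rho/2)$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 Put $x_n=T^nx$ and $w_n=\beta(\cos t_n)$. Applying~\eqref{eq:w-vicinal} to
 $(x_{n+1},x_n)$ gives
 \begin{align*}
  (w_{n+1}+w_n)\cos t_{n+1}\geq w_{n+1}\cos d(x_{n+2},x_n)+w_n\geq w_n.
 \end{align*}
 If $t_{n+1}>t_n$, then $w_{n+1}<w_n$, and hence $\cos t_{n+1}\geq1/2$. Thus
 $t_{n+1}\leq\max\{t_n,\pi/3\}$, which proves~(i).

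 By~(i), we have $c^2/2\leq w_k\leq1/2$ for all $k$, so that $w_k\geq c^2w_n$
 for all $k$ and $n$. Lemma~\ref{lem:orbit}(ii) gives
 \begin{align}\label{eq:step}
  1-\cos t_n\leq(1-\cos\rho)I_n,
 \end{align}
 and (ii) follows from Lemma~\ref{lem:I}(ii). In particular, $t_n\to0$ and
 $w_n\to1/2$. By~\eqref{eq:step} and Lemma~\ref{lem:I}(iii),
 \begin{align*}
  \limsup_{n\to\infty}\sqrt{\pi n}\,\frac{t_n^2}{2}
  \leq1-\cos\rho=2\sin^2\frac\rho2,
 \end{align*}
 which is~(iii).
\end{proof}

We next show that neither the exponent nor the constant in~(iii) can be
improved. The extension step in the proof adapts the argument of Debrunner and
Flor~\cite{DF} for monotone sets.

\begin{theorem}\label{thm:sharp}
 For every $\rho\in(0,\pi/2)$, there are a closed convex subset $X$ of a
 Hilbert sphere with $\Diam(X)=\rho$, a vicinal mapping $T$ of $X$ into
 itself, and $x\in X$ such that
 \begin{align*}
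  \lim_{n\to\infty}(\pi n)^{1/4}d(T^nx,T^{n+1}x)=2\sin\frac\rho2.
 \end{align*}
\end{theorem}

\begin{proof}
 Put $M=1-\cos\rho$. For unit vectors $a,u,y,v$ with $\ip au>0$ and
 $\ip yv>0$, put
 \begin{align*}
  \Phi(a,u;y,v)=\frac{\ip{u-a}{v}}{\beta(\ip au)}
  +\frac{\ip{v-y}{u}}{\beta(\ip yv)}.
 \end{align*}
 This is symmetric in the pairs $(a,u)$ and $(y,v)$, and it is nonnegative
 when the pairs coincide. A mapping $T$ of an admissible subset of a Hilbert
 sphere into itself is vicinal if and only if $\Phi(a,Ta;y,Ty)\geq0$ for all
 $a$ and $y$.

 \emph{Step 1: the weights.} We choose $w_n\in[\beta(\cos\rho),1/2]$
 inductively so that
 \begin{align}\label{eq:self}
  w_n=\beta(1-MI_n)\qquad(n\geq0).
 \end{align}
 This is possible because, once $w_0,\dots,w_{n-1}$ are chosen, $I_n$ is a
 continuous function of $w_n$ with values in $(0,1]$. Hence the right-hand
 side of~\eqref{eq:self} defines a continuous mapping of
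 $[\beta(\cos\rho),1/2]$ into itself, and this mapping has a fixed point.

 \emph{Step 2: the orbit.} Let $S$ be given by Lemma~\ref{lem:kernel} for
 these weights, and put $K(m,n)=K(n,m)=1-S(m,n)$ for $m\geq n\geq0$. For
 $m,n\geq0$, put
 \begin{align*}
  E(m,n)&=\frac{K(m+1,n+1)-K(m,n+1)}{w_m}\\
  &\qquad+\frac{K(m+1,n+1)-K(m+1,n)}{w_n}.
 \end{align*}
 Then $E(m,n)=0$ for $m\neq n$ by~\eqref{eq:rec}, and $E(n,n)=2I_n/w_n>0$.

 Fix $N\in\N$ and consider the matrices $K_N=(K(j,k))$ and $E_N=(E(j-1,k-1))$,
 where $1\leq j,k\leq N$. Let $L$ be the $N\times N$ matrix whose only nonzero
 entries are $L_{j,j}=1/w_{j-1}$ and, for $j\geq2$, $L_{j,j-1}=-1/w_{j-1}$.
 Since $K(0,k)=0$ for $k\geq1$, we have $LK_N+K_NL^{\top}=E_N$. All
 eigenvalues of $L$ are positive. Integrating the derivative of
 $e^{-tL}K_Ne^{-tL^\top}$ therefore gives Lyapunov's formula
 \begin{align*}
  K_N=\int_0^\infty e^{-tL}E_Ne^{-tL^\top}dt,
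 \end{align*}
 so $K_N$ is positive definite. As $K(0,0)=1$ and $K(0,k)=0$ for $k\geq1$, the
 matrix $(K(m,n))_{0\leq m,n\leq N}$ is positive definite as well, and so is
 $(\cos\rho+MK(m,n))_{0\leq m,n\leq N}$.

 Since $N$ is arbitrary, there are linearly independent unit vectors
 $x_0,x_1,\dots$ in $\ell^2$ such that
 \begin{align*}
  \ip{x_m}{x_n}=\cos\rho+MK(m,n)\in[\cos\rho,1]\qquad(m,n\geq0).
 \end{align*}
 In particular, $\ip{x_n}{x_{n+1}}=1-MI_n$. By~\eqref{eq:self}, we obtain
 \begin{align}\label{eq:compatible}
  \Phi(x_m,x_{m+1};x_n,x_{n+1})=ME(m,n)\geq0\qquad(m,n\geq0).
 \end{align}

 \emph{Step 3: extension in finite dimensions.} For $N\in\N$, let $X_N$ be the
 set of all $a/\norm a$, where $a$ is a convex combination of $x_0,\dots,x_N$.
 Two such combinations have norms at most $1$ and inner product at least
 $\cos\rho$. Hence $X_N$ is a well-defined compact set and $\ip uv\geq\cos\rho$
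 for all $u,v\in X_N$. It contains the normalization of every convex
 combination of its points.

 Call $\Gamma\subset X_N\times X_N$ compatible if $\Phi(a,u;y,v)\geq0$ for all
 $(a,u),(y,v)\in\Gamma$. By~\eqref{eq:compatible} and Zorn's lemma, there is a
 maximal compatible set $\Gamma$ containing $(x_n,x_{n+1})$ for $0\leq n<N$.
 We claim that for each $y\in X_N$ there is $v\in X_N$ with $(y,v)\in\Gamma$.
 By the maximality of $\Gamma$ and the compactness of $X_N$, it suffices to
 find, for any $(a_1,u_1),\dots,(a_k,u_k)\in\Gamma$, a point $v\in X_N$ such
 that $\Phi(a_j,u_j;y,v)\geq0$ for all $j$.

 For $\lambda$ in the standard simplex of $\R^k$, put
 $u_\lambda=\sum_j\lambda_ju_j$ and
 $v_\lambda=u_\lambda/\norm{u_\lambda}\in X_N$. Then
 \begin{align*}
  \sum_j\lambda_j\Phi(a_j,u_j;y,v_\lambda)
  &=\frac1{2\norm{u_\lambda}}\sum_{j,l}\lambda_j\lambda_l\Phi(a_j,u_j;a_l,u_l)\\
  &\qquad+\norm{u_\lambda}\frac{1-\ip{y}{v_\lambda}}{\beta(\ip{y}{v_\lambda})}
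  \geq0.
 \end{align*}
 Hence each $\lambda$ belongs to the closed set
 $F_j=\{\lambda:\Phi(a_j,u_j;y,v_\lambda)\geq0\}$ for some $j$ with
 $\lambda_j>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, the sets
 $F_1,\dots,F_k$ have a common point. This proves the claim.

 Since the points $x_n$ are distinct, we can select a mapping $T_N$ of $X_N$
 into itself whose graph lies in $\Gamma$ and which satisfies $T_Nx_n=x_{n+1}$
 for $0\leq n<N$. This mapping is vicinal.

 \emph{Step 4: passage to the limit.} Fix a free ultrafilter $\mathcal U$ on
 $\N$ and let $H$ be the ultrapower of $\ell^2$. This is the Hilbert space of
 classes $[y_N]$ of bounded sequences, with
 $\ip{[y_N]}{[z_N]}=\lim_{\mathcal U}\ip{y_N}{z_N}$. Let $X$ be the set of
 classes having a representative with $y_N\in X_N$ for all $N$. It is the
 ultralimit of the spaces $X_N$, so it is complete~\cite[Lemma~I.5.53]{BH} and
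 hence closed in the unit sphere of $H$. It contains the normalizations of
 convex combinations of its points, and $\ip uv\geq\cos\rho$ for all
 $u,v\in X$. Thus $X$ is convex and $\Diam(X)\leq\rho$.

 The points $\tilde x_n=[x_{\min\{n,N\}}]$ belong to $X$ and have the same
 inner products as the points $x_n$. In particular, they are distinct, and
 $\Diam(X)=d(\tilde x_0,\tilde x_1)=\rho$. For each $y\in X$, fix one
 representative with $y_N\in X_N$, taking $y_N=x_{\min\{n,N\}}$ when
 $y=\tilde x_n$, and put $Ty=[T_Ny_N]$. Since $\Phi$ is a continuous function
 of inner products lying in $[\cos\rho,1]$, the mapping $T$ is vicinal.
 Moreover, $T\tilde x_n=\tilde x_{n+1}$ for all $n\geq0$.

 The steps $t_n$ of the orbit of $x=\tilde x_0$ satisfy $1-\cos t_n=MI_n$.
 They tend to $0$ by Theorem~\ref{thm:rate}, so $w_n\to1/2$
 by~\eqref{eq:self}. Lemma~\ref{lem:I}(iii) now gives
 $\sqrt{\pi n}\,t_n^2/2\to M=2\sin^2(\rho/2)$, as required.
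\end{proof}

\begin{remark}
 A firmly vicinal mapping with a fixed point $p$ satisfies
 $\cos d(Tz,z)\cos d(Tz,p)\geq\cos d(z,p)$ by~\cite[Lemma~3.2]{K17}, and this
 inequality is the basis of the proof of~(B). In an admissible space, it
 forces $\sum_nt_n^2<\infty$ for every orbit. The mapping in
 Theorem~\ref{thm:sharp} has a fixed point by Theorem~\ref{thm:ball}, and yet
 it has an orbit with $\sum_nt_n^4=\infty$. Hence that inequality is not
 available for vicinal mappings in general.
\end{remark}

\section{Results in $\textup{CAT}(\kappa)$ spaces with a real $\kappa$}
\label{sec:kappa}

We close with the corresponding statements for other curvature bounds. For
$\kappa>0$, put $D_\kappa=\pi/\sqrt\kappa$. We use the gauges
\begin{align*}
 \eta_\kappa(t)=
 \begin{cases}
  1-\cos(\sqrt\kappa\,t) & (\kappa>0,\ 0\leq t\leq D_\kappa);\\
  t^2 & (\kappa=0,\ t\geq0);\\
  \cosh(\sqrt{-\kappa}\,t)-1 & (\kappa<0,\ t\geq0).
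 \end{cases}
\end{align*}
If $\kappa>0$ and all distances are less than $D_\kappa/2$, then the
$\kappa$-vicinal mappings of~\cite[Section~5]{K17} are the
$(\eta_\kappa,w)$-vicinal mappings for the tame weight
$w(z)=\beta(\cos(\sqrt\kappa\,d(z,Tz)))$. The next result therefore improves
\cite[Corollaries~5.1 and~5.2]{K17}.

\begin{corollary}\label{cor:positive}
 Let $\kappa>0$ and let $X$ be a complete $\CAT(\kappa)$ space in which all
 distances are less than $D_\kappa/2$. Let $T$ be an
 $(\eta_\kappa,w)$-vicinal mapping of $X$ into itself with a tame weight. Then
 either every orbit is $\Delta$-convergent to a fixed point of $T$, or $T$ has
 no fixed point and $d(T^nx,y)\to D_\kappa/2$ for all $x,y\in X$.
\end{corollary}

\begin{proof}
 Rescaling the metric affects neither tameness nor $\Delta$-convergence. Hence
 Corollary~\ref{cor:admissible} applies to $(X,\sqrt\kappa\,d)$.
\end{proof}

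For $\kappa\leq0$ the gauge is unbounded, and our criterion involves a whole
orbit instead of a subsequence. The case where $\kappa=0$ and $w$ is constant
is \cite[Theorems~4.2 and~4.8]{K18}.

\begin{corollary}\label{cor:nonpositive}
 Let $\kappa\leq0$, let $X$ be a complete $\CAT(\kappa)$ space, and let $T$ be
 an $(\eta_\kappa,w)$-vicinal mapping of $X$ into itself with a tame weight.
 Then $T$ has a fixed point if and only if it has a bounded orbit. In that
 case, every orbit is $\Delta$-convergent to a fixed point of $T$.
\end{corollary}

\begin{proof}
 Since $X$ is an Hadamard space, the asymptotic center of each bounded
 sequence in $X$ is a singleton; see~\cite[Section~3.1]{Bacak}. By
 Lemma~\ref{lem:orbit}(iv), a bounded orbit thus yields a fixed point.
 Conversely, if $\Fix(T)$ is nonempty, then Lemma~\ref{lem:orbit}(i) shows
 that every orbit $\{x_n\}$ is bounded and that $\ell(q)=\lim_nd(x_n,q)$
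 exists for all $q\in\Fix(T)$. Let $\{p\}$ and $\{q\}$ be the asymptotic
 centers of $\{x_n\}$ and of a subsequence, respectively. Both points are
 fixed by Lemma~\ref{lem:orbit}(iv), and $\ell(p)\leq\ell(q)$. Hence $p$
 belongs to the asymptotic center of the subsequence, and $q=p$.
\end{proof}

\end{document}
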